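# A sharp limit on the benefit of a network in the active module identification problem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Alexeev et al. identify an active module by ranking the vertices of an interaction network according to their posterior membership probabilities. In their model the module is a uniformly random connected set of $m$ out of $n$ vertices. The *p*-values are $\beta(a,1)$-distributed inside the module and uniform outside. Sorting by *p*-value, without the network, gives an expected AUC of $1/(1+a)$. We ask how much any method, on any network, can add to this value.

**Results:** Fix $a\in(0,1)$ and let $\delta\to\infty$, $m\le n/2$ and $m/\ln n\to\infty$. Over all connected networks of minimum degree at least $\delta$ and all ranking methods, the smallest expected value of $1-\mathrm{AUC}$ is

$$(1+o(1))\,\frac{a}{1+a}\,\min\left\{1,\ \frac{m\delta}{2n\ln\delta}\right\}.$$

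An explicit network with a connectivity preserving ranking attains it. If moreover $m/n\ge 2\ln\delta/\delta$, then on every such network the posterior probabilities agree with a network-free formula up to an expected total error $o(m)$. For arbitrary degrees and modules of linear size $m\le n/2$, the optimal AUC tends to 1 exactly when the connected domination number is $(1-o(1))n$.

**Conclusions:** In this model and regime, a network of minimum degree $\delta$ is at best worth a shortlist of about $m\delta/(2\ln\delta)$ candidate genes. The bounds hold regardless of running time.

**Keywords:** Active module, Soft classification, AUC, Minimum degree, Random connected subgraph, Lower bound

## Background

An active module is a connected part of an interaction network whose genes respond to an experimental condition [1]. Methods such as BioNet [2] report one module, while Isomurodov et al. [3] proposed to rank all the vertices. Alexeev et al. [4] estimated the posterior probability that each vertex is active by Markov chain Monte Carlo (MCMC). They proved that, for a known module size, sorting by these probabilities maximizes the expected area under the ROC curve (AUC). In their experiments the method outperformed sorting by *p*-value. Their result identifies the optimal ranking, but it does not say how good the optimum can be.

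There are reasons to expect a limit. Lazareva et al. [5] found that most of the methods they tested do about as well on randomized networks with the same degrees. Chitra et al. [6] related the bias of the maximum likelihood module to the number of admissible sets. Statistical lower bounds for structured signals are known for detection [7, 8] and for exact recovery [9]. These works do not bound the AUC at a fixed signal strength over all networks with a given minimum degree.

The closest combinatorial work counts connected sets. Vince [10] observed that a small connected dominating set yields many connected sets. Haslegrave [11] used this to show that, when the minimum degree tends to infinity, the average connected set contains about half of the vertices. For large minimum degree $\delta$, a connected dominating set of size $(1+o(1))n\ln\delta/\delta$ always exists [12]. Combined with Lemma 1 below, this approach shows that the network is of no help when $m/n\gg\ln^2\delta/\delta$. It loses a logarithmic factor and says nothing about smaller modules.

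In the present study we locate the threshold at $m/n=2\ln\delta/\delta$. We also find the optimal error, with its leading constant, on both sides of the threshold for $\delta\to\infty$ and $\ln n\ll m\le n/2$. Finally, for modules of linear size and arbitrary degrees, we characterize the networks on which the AUC can approach 1.

### Formalization of the problem

Let $G$ be a connected simple graph on a set $V$ of $n$ vertices. A nonempty set is *connected* if it induces a connected subgraph. We write $\partial S$ for the set of vertices outside $S$ with a neighbor in $S$, and $N[S]=S\cup\partial S$. The *connected domination number* $g(G)$ is the least size of a connected set $S$ with $N[S]=V$.

We use the fixed-size model of [4]. The module $M$ is uniform among the $Z$ connected sets of size $m$. Given $M$, the weights $W_v$ are independent. They have density $\varphi(w)=aw^{a-1}$ on $[0,1]$ for $v\in M$, and are uniform otherwise. The parameter $a\in(0,1)$ is fixed throughout.

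A *ranking method* orders $V$ using $G$, $m$, $a$, $W$ and possibly independent randomness. Let $I$ be the number of *inversions*, that is, pairs $u\in M$, $v\notin M$ with $v$ ranked before $u$. Then $1-\mathrm{AUC}=I/(m(n-m))$. We denote by $\mathrm{Err}(G,m)$ the least expectation of this quantity over all methods. Sorting by *p*-value inverts each pair with probability

$$\alpha=\int_0^1 w\varphi(w)\,dw=\frac a{1+a},$$

so $\mathrm{Err}(G,m)\le\alpha$.

**Problem 1** *Find the minimum $\mathrm{Err}^*(n,m,\delta)$ of $\mathrm{Err}(G,m)$ over all connected graphs with $n$ vertices and minimum degree at least $\delta$.*

We solve this problem asymptotically along every sequence of parameters with

$$\delta\to\infty,\qquad \delta<n,\qquad m\le n/2,\qquad m/\ln n\to\infty. \tag{1}$$

## Methods

### Nearly uniform modules

If each vertex were active independently with probability $p$, then a vertex of weight $w$ would be active with posterior probability

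$$\pi_p(w)=\frac{p\varphi(w)}{p\varphi(w)+1-p}.$$

This is the network-free answer of the beta-uniform mixture model [13]. It stays accurate for priors that are close to uniform in Kullback–Leibler divergence.

**Lemma 1** *Let $X$ be a random $k$-subset of a $b$-element set $U$, where $1\le k<b$. Suppose that its law has divergence $\Delta$ from the uniform law on $k$-subsets. Generate weights on $U$ with $X$ as the module. Then*

$$\mathbb E\sum_{v\in U}\left|P(v\in X\mid W)-\pi_{k/b}(W_v)\right|\le 2\sqrt{k(\Delta+\ln 4k)},$$

*and every method of ranking $U$ has $\mathbb E I\ge\alpha k(b-k)-2b\sqrt{k(\Delta+\ln 4k)}$.*

*Proof* See Section S2 in the Appendix. □

### Structure of a random module

In the rest of the Methods section we assume (1), and $G$ has minimum degree at least $\delta$. Fix $\theta\in(0,1/4)$ and put

$$L=\ln\delta,\qquad \gamma=L^{-1/4},\qquad \rho=\max\left\{\frac mn,\frac{2L}{\delta}\right\},\qquad s=\frac m\rho=\min\left\{n,\frac{m\delta}{2L}\right\}.$$

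Note that $L=o(m)$, and that eventually $s\ge2m$. Error terms may depend on $a$ and $\theta$, but not on $G$.

Our aim is to show that about $\alpha m(s-m)$ inversions are unavoidable. Modules with a very large boundary force more than that.

**Lemma 2** *There is a constant $K=K(a)\ge12$ such that, for every ranking method, $P(|\partial M|>Ks\text{ and }I<ms)=o(1)$.*

*Proof* See Section S3 in the Appendix. □

We call a connected $m$-set *wide* if its boundary has more than $Ks$ vertices, and *narrow* otherwise. A *core* is a connected set with at most $\gamma m$ vertices. For a connected set $c$ with $|c|\le m$, let

$$T(c)=\binom{|\partial c|}{m-|c|}.$$

This is the number of $m$-sets between $c$ and $N[c]$, and all of them are connected.

The next lemma is the source of the constant 2. A core can gain about $\delta$ new neighbors by acquiring two prescribed vertices and a few freely chosen ones. The prescribed vertices cost a factor of at most $\delta^2$ in the count. The new neighbors gain a factor of about $e^{m\delta/|\partial c|}$. Growth is therefore profitable until $|\partial c|$ reaches $s$.

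**Lemma 3** *The sum of $T(c)$ over all cores with $|\partial c|<(1-\theta)s$ is at most $Ze^{-\theta^2m/2+o(m)}$.*

*Proof* See Section S4 in the Appendix. □

We now reveal a suitable random core to the ranking method. Given this information, a narrow module is nearly uniform in a set of size at least $(1-\theta)s$.

**Lemma 4** *There are a random variable $Y$ and a set $\mathcal Y$ of its values with the following properties. The variable $Y$ is a function of $M$ and of randomness independent of $(M,W)$, and:*

1. *The events $\{Y\in\mathcal Y\}$ and $\{M\text{ is wide}\}$ are disjoint and have total probability $1-o(1)$.*
2. *Each $y\in\mathcal Y$ specifies disjoint sets $J$ and $U$, with $|J|\le\gamma m$ and $(1-\theta)s\le|U|\le6Ks$, such that $J\subseteq M\subseteq J\cup U$ whenever $Y=y$.*
3. *Let $\Delta_y$ be the divergence of the law of $M\setminus J$ given $Y=y$ from the uniform law on $(m-|J|)$-subsets of $U$. Then $\sum_{y\in\mathcal Y}P(Y=y)\Delta_y=o(m)$.*

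*Proof* See Section S5 in the Appendix. □

### An extremal network

Suppose that $(1+\theta)s+\delta+1\le n$. Let $h$ be the least integer such that $h\ge(1+\theta)s$ and $\delta+1$ divides $n-h$. The network consists of a clique of size $h$, the *head*, and a sequence of cliques of size $\delta+1$, the *blocks*. Choose a vertex $v_0$ in the head and distinct vertices $u_i,v_i$ in the $i$-th block. Join $v_{i-1}$ to $u_i$ for each block $i$.

Rank the head first, in increasing order of weight. Then list the blocks in order, starting the $i$-th block with $u_i$. Every prefix is connected, so this ranking is *connectivity preserving* in the sense of [4].

**Lemma 5** *This network has minimum degree at least $\delta$, and this ranking has $\mathbb E I\le(1+\theta+o(1))\alpha ms$.*

*Proof* See Section S6 in the Appendix. □

Chains of cliques are classical extremal examples under a minimum degree condition [14]. A clique with an attached path appears in the experiments of [6].

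## Results and discussion

### Networks of large minimum degree

**Theorem 1** *Under (1),*

$$\mathrm{Err}^*(n,m,\delta)=(1+o(1))\,\frac a{1+a}\,\min\left\{1,\frac{m\delta}{2n\ln\delta}\right\}.$$

*The same formula holds if only connectivity preserving rankings are allowed.*

*Proof* The asserted value is $(1+o(1))\alpha s/n$. For the lower bound, take any admissible network and any method, and condition on $Y=y\in\mathcal Y$. The weights outside $U$ are then independent of the module and of the weights in $U$. So Lemma 1 applies to the order induced on $U$, with $k=m-|J|$ and $b=|U|$. Since $s\le2(s-m)$, it gives

$$\mathbb E[I\mid Y=y]\ge(1-\gamma)(1-2\theta)\,\alpha m(s-m)-12Ks\sqrt{m(\Delta_y+\ln4m)}.$$

By property 3 and the Cauchy–Schwarz inequality, the last term contributes $o(ms)$ after averaging over $y$. By Lemma 2, wide modules contribute at least $(P(M\text{ is wide})-o(1))\,ms$ to $\mathbb EI$. Property 1 now yields

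$$\mathbb E I\ge(1-2\theta-o(1))\,\alpha m(s-m).$$

Either $s=n$ or $m/s=2L/\delta$. In both cases $(s-m)/(n-m)\ge(1-o(1))s/n$. As $\theta$ is arbitrary, the lower bound follows.

For the upper bound, first suppose that $(1+\theta)s+\delta+1\le n$. Then $m=o(n)$, and Lemma 5 gives error at most $(1+\theta+o(1))\alpha s/n$. Otherwise $n\le(1+\theta+o(1))s$, because either $s=n$ or $\delta/s=2L/m=o(1)$. In that case, sorting by *p*-value on the complete graph gives the same bound. Both rankings preserve connectivity, and $\theta$ is arbitrary. □

For example, at $a=0.25$ the *p*-value ranking has expected AUC $0.8$. At module density $\ln\delta/\delta$, the best network raises the limiting AUC to $0.9$. At density $2\ln\delta/\delta$, no network of minimum degree at least $\delta$ raises it at all. From that density on, even the probabilities that MCMC estimates no longer depend on the network, to first order.

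**Theorem 2** *Assume (1) and $m/n\ge2\ln\delta/\delta$. For every connected network of minimum degree at least $\delta$,*

$$\mathbb E\sum_{v\in V}\left|P(v\in M\mid W)-\pi_{m/n}(W_v)\right|=o(m).$$

*The constant 2 cannot be replaced by a smaller one.*

*Proof* Put $\mu=m/n$. Here $s=n$, so no module is wide. By Jensen's inequality, it suffices to prove the bound with $P(v\in M\mid W,Y)$ in place of $P(v\in M\mid W)$. Since $\mathbb E[\sum_v\pi_\mu(W_v)\mid M,Y]=m$, the event $Y\notin\mathcal Y$ contributes at most $2mP(Y\notin\mathcal Y)=o(m)$.

Now condition on $Y=y\in\mathcal Y$. The set $J$ contributes at most $\gamma m$. At most $\theta n$ vertices lie outside $J\cup U$. They are inactive and $\pi_\mu\le2\mu\varphi$, so they contribute at most $2\theta m$.

On $U$, put $k=m-|J|$, $b=|U|$ and $p=k/b$. The ratio $\pi_\mu/\pi_p$ lies between 1 and the odds ratio

$$\frac mk\cdot\frac{b-k}{n-m}\in[1-2\theta,\,1+o(1)].$$

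Hence $|\pi_\mu-\pi_p|\le2\theta\pi_p$ eventually, while $\sum_{v\in U}\pi_p(W_v)$ has mean $k$. By Lemma 1, the set $U$ contributes at most $2\theta m+2\sqrt{m(\Delta_y+\ln4m)}$. Averaging gives a total of at most $4\theta m+o(m)$, and $\theta$ is arbitrary.

For sharpness, inequality (3) in Section S2 shows that the conclusion of the theorem forces $\mathrm{Err}(G,m)\to\alpha$. By Theorem 1, this fails for some networks when $m/n\le(2-\varepsilon)\ln\delta/\delta$ with $\varepsilon>0$ fixed. □

### Networks with arbitrary degrees

Protein interaction networks usually contain vertices of small degree, so Theorems 1 and 2 do not apply to them directly. The next result needs no degree condition.

**Theorem 3** *Let $G$ be connected, $g=g(G)$ and $m\le n/2$.*

*(a) If $g\le m/2$, then*

$$\mathrm{Err}(G,m)\ge\frac a{1+a}-4\sqrt{\frac{g\ln(2n/m)+\ln4m}{m}}.$$

*(b) Let $n\to\infty$ and $m\ge\mu n$ for a fixed $\mu>0$. Then $\mathrm{Err}(G,m)\to0$ if and only if $g/n\to1$.*

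*Proof* See Section S7 in the Appendix. □

A connected graph with at least two vertices, $t$ of which have degree other than 2, has a spanning tree with at least $t/4$ leaves [15]. For $n\ge3$ this gives $g\le n-t/4$. Thus, for modules of linear size, the AUC can approach 1 only if almost all vertices have degree exactly 2. The comparison on simulated data in [4] uses modules that cover 5% to 25% of the network. At such proportions, and with $a$ fixed, a positive fraction of vertices of degree other than 2 keeps the error of every method bounded away from zero.

## Conclusion

For a uniformly random connected module in regime (1), we have determined asymptotically the smallest AUC error that a network of minimum degree at least $\delta$ allows. The best possible network confines most of the module to about $m\delta/(2\ln\delta)$ vertices, which are then sorted by *p*-value. Once this number reaches $n$, exact posterior computation has no asymptotic advantage over the *p*-values alone, and so neither does a better sampler.

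The error terms in our proofs decay slowly in $\delta$, so Theorems 1 and 2 are not numerical predictions for a particular dataset. All the results concern the fixed-size uniform prior. They do not cover the size-penalized prior that [4] uses on real data, or priors that favor densely connected modules.

## Appendix

### S1

In this section we collect five elementary facts.

**F1.** For integers $k\ge1$, $i\ge0$ and $0\le b\le b'$ with $b'\ge1$,

$$\binom b{k+i}\le\left(\frac bk\right)^i\binom bk,\qquad \binom bk\le\left(\frac b{b'}\right)^k\binom{b'}k,\qquad \binom bi\le e^m\left(\frac bm\right)^i.$$

The last inequality uses $m^i/i!\le e^m$. Also, $\binom bk\ge(b/k)^k$ when $b\ge k$.

**F2.** For $j\le m$, the sum of $T(c)$ over connected sets with $|c|\le j$ is at most $Z\sum_{i\le j}\binom mi$. Indeed, it counts pairs formed by a connected $m$-set and one of its subsets of size at most $j$. The bound is at most $2^mZ$, and it is $e^{o(m)}Z$ when $j=o(m)$.

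**F3.** For nonempty $J$ and an integer $B\ge0$, at most $\binom{B+k}k$ connected sets $S\supseteq J$ satisfy $|S\setminus J|=k$ and $|\partial S|\le B$.

This is a form of a lemma of Fomin and Villanger [16]. Starting from $J$, repeatedly query the first unqueried neighbor of the current set, and add it if it belongs to $S$. After $k$ positive answers we have found $S$, and at most $B$ answers were negative. The sequence of answers, padded to contain exactly $B$ negative ones, determines $S$.

**F4.** A connected set $S$ is a union of at most $\lceil2|S|/j\rceil$ connected sets of size at most $j$. To see this, cut a walk around a spanning tree of $S$ into segments. In particular, if $|S|=m\ge5$, then some connected $c\subseteq S$ with $|c|\le m/2$ is adjacent to at least $|\partial S|/5$ vertices outside $S$.

**F5.** Put $\Lambda(S)=\prod_{v\in S}\varphi(W_v)$. The posterior probability of a connected $m$-set $S$ is proportional to $\Lambda(S)$, and always $\Lambda(S)\ge a^{|S|}$. If $X\subseteq M$ is determined by $M$ and has size $k\to\infty$, then $\Lambda(X)\le a^ke^{k/a}$ with probability $1-o(1)$. This follows from the law of large numbers, since $\ln(\varphi(W_v)/a)$ has mean $(1-a)/a$ on the module.

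### S2

In this section we prove Lemma 1.

*Proof* Put $p=k/b$ and $r_v=P(v\in X\mid W)$. Let $Q$ be the model in which the vertices are active independently with probability $p$. Under $Q$ the size of the active set has mode $k$, and it is less than $2k$ with probability at least $1/2$. Thus $Q(|X|=k)\ge1/(4k)$. The divergence of the law of $X$ from $Q$ is therefore at most $\Delta'=\Delta+\ln4k$.

The joint laws of $(X,W)$ in the two models have the same divergence as the laws of $X$. Given $W$, the law $Q$ is a product measure with marginals $\pi_p(W_v)$. Divergence from a product measure is at least the sum of the marginal divergences, and divergence dominates squared Hellinger distance. Hence the chain rule gives

$$\mathbb E\sum_v\left(\sqrt{r_v}-\sqrt{\pi_p(W_v)}\right)^2\le\Delta'.$$

We have $\sum_vr_v=k$ and $\mathbb E\sum_v\pi_p(W_v)=\int_0^1\pi_p\cdot(k\varphi+b-k)\,dw=k$. By the Cauchy–Schwarz inequality,

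$$\mathbb E\sum_v|r_v-\pi_p(W_v)|\le2\sqrt{k\Delta'}. \tag{2}$$

A ranking $\sigma:U\to\{1,\dots,b\}$ has $I_\sigma=\sum_{v\in X}\sigma(v)-k(k+1)/2$ inversions. This is the identity behind Lemma 1 of [4]. The *p*-value ranking $\sigma_0$ minimizes $\sum_v\pi_p(W_v)\sigma(v)$, because $\pi_p$ is decreasing. Therefore

$$\mathbb E[I_\sigma-I_{\sigma_0}]=\mathbb E\sum_vr_v(\sigma(v)-\sigma_0(v))\ge-b\,\mathbb E\sum_v|r_v-\pi_p(W_v)|. \tag{3}$$

Since $\mathbb EI_{\sigma_0}=\alpha k(b-k)$, inequalities (2) and (3) prove the lemma. □

### S3

In this section we prove Lemma 2.

*Proof* Choose $K\ge12$ such that $1000e^{1/a}(4/K)^{2/5}\le1/2$. We may assume that $n>12s$, since otherwise no set is wide. Let $A$ consist of the first $\lfloor12s\rfloor$ vertices of the ranking. It contains at least $10s$ inactive vertices, so $I<ms$ implies $|M\setminus A|\le m/10$.

For a fixed $A$, we count the wide sets $S$ with $|S\setminus A|\le m/10$. First consider those with $B<|\partial S|\le2B$, where $B=2^tKs$ and $t\ge0$ is an integer. By F4, each of them contains a connected set $c$ with $|c|\le m/2$ and $|\partial c|>B/5$.

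Fix $c$ and put $k=m-|c|$. Suppose that $S\setminus c$ has $j$ vertices outside $A$. Choose its $k-j$ vertices in $A$ first, and then apply F3 to the remaining ones. By F1, the number of possible sets $S$ is at most

$$\sum_{j\le m/10}\binom{|A|}{k-j}\binom{\lfloor2B\rfloor+j}j\le\sum_{j\le m/10}e^{2m}\left(\frac{12s}m\right)^{k-j}\left(\frac{3B}m\right)^j\le(2e^2)^m\left(\frac{3B}m\right)^k\left(\frac{4s}B\right)^{2m/5}.$$

The last step uses $k-j\ge2m/5$. On the other hand, $T(c)\ge(B/(5m))^k$. Summing over $c$ with F2 gives at most $(60e^2)^m(4s/B)^{2m/5}Z$ sets. Summing over $t$ gives at most

$$1000^m(4/K)^{2m/5}Z\le2^{-m}e^{-m/a}Z.$$

Now condition on $W$ and on the randomness of the method, which fixes $A$. By F5, every set with $\Lambda(S)\le a^me^{m/a}$ has posterior probability at most $e^{m/a}/Z$. The counted sets that satisfy this likelihood bound thus have total posterior probability at most $2^{-m}$. By F5 again, $M$ satisfies the likelihood bound with probability $1-o(1)$. □

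### S4

In this section we prove Lemma 3. Here and in Section S5, let $R\subseteq V$ contain each vertex independently with probability $q=\gamma^2\rho$, independently of $(M,W)$. Put $\eta=e^{-\gamma q\delta}$. Then

$$qs=\gamma^2m,\qquad \eta\le e^{-2/\gamma}=o(\gamma).$$

*Proof* Fix a core $c$ with $b=|\partial c|<(1-\theta)s$, and put $z=b/s$. Eventually $|N[c]|<s$. All the estimates below are uniform in $c$.

*Deterministic growth.* Start with $D=c$. Call a vertex outside $N[D]$ *poor* if it has fewer than $\gamma\delta$ neighbors in $N[D]$. While $|N[D]|<s$ and a poor vertex exists, perform the following step.

Choose a poor vertex $v$ closest to $D$. Every vertex at distance 3 is poor, so $v$ is at distance 2 or 3. Let $u$ be the neighbor of $v$ on a shortest path to $D$. If $v$ is at distance 3, then $u$ is not poor. In that case, record the set of neighbors of $u$ in $N[D]$ as a *gate*; it has at least $\gamma\delta$ vertices. In either case, add $u$ and $v$ to $D$.

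By induction, $D$ together with any one vertex from each gate is connected. Each step enlarges $N[D]$ by at least $(1-\gamma)\delta$. Since $2L/\delta\le\rho$, the number $t$ of steps satisfies

$$t\le\frac{s-b}{(1-\gamma)\delta}+1,\qquad\text{and so}\qquad 2tL\le m(1-z)+o(m). \tag{4}$$

*Random completion.* Let $U$ be the last of the sets $N[D]$ in this process that has fewer than $s$ vertices. It contains all the gates. Form $c'$ from the final set $D$ by adding $R\cap U$, and one vertex from each gate that $R$ misses. Then $c'$ is connected.

Each gate is missed with probability at most $\eta$. If the process ended with $|N[D]|<s$, then $U=N[D]$ and no vertex is poor, so every vertex belongs to $N[c']$ with probability at least $1-\eta$. Whichever way the process ended, there are thus $\lceil s\rceil$ fixed vertices that each belong to $N[c']$ with probability at least $1-\eta$. By Markov's inequality, with probability at least $1/4$ all of the following hold:

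- $|R\cap U|\le4\gamma^2m$;
- at most $4\eta t$ gates are missed;
- $|N[c']|\ge(1-4\eta)s$.

Let $\mathcal E(c)$ be the family of sets $c'$ that arise on this event. Since $t=O(m/L)$, each of them satisfies

$$|c'|\le2\gamma m,\qquad|\partial c'|\ge b_*:=\lfloor(1-4\eta)s-2\gamma m\rfloor=(1-o(1))s.$$

On this event, all but at most $f=(2+4\eta)t$ vertices of $c'\setminus c$ belong to $R$. A union bound over $c'$ and over the set of exceptional vertices gives, since $q\le\rho$,

$$\frac14\le2^{2\gamma m}\rho^{-f}\sum_{c'\in\mathcal E(c)}\rho^{|c'\setminus c|}. \tag{5}$$

By (4), $\rho^{-f}\le e^{fL}\le e^{m(1-z)+o(m)}$.

*Comparison.* Put $k=m-|c|$ and $i=|c'\setminus c|$. Eventually $k-i\ge m/2$ and $b\le b_*\le s$. So F1 gives

$$T(c)\le\left(\frac b{b_*}\right)^k\binom{b_*}k\le\left(\frac b{b_*}\right)^k\left(\frac2\rho\right)^iT(c').$$

Multiplying (5) by $T(c)$ and inserting this bound, we obtain

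$$T(c)\le e^{o(m)}\left(z^{1-\gamma}e^{1-z}\right)^m\sum_{c'\in\mathcal E(c)}T(c').$$

The function $z^{1-\gamma}e^{1-z}$ increases on $[0,1-\gamma]$. For $z\le1-\theta$ it is therefore at most $(1-\theta)^{1-\gamma}e^\theta\le e^{-\theta^2/2+o(1)}$. Each $c'$ contains at most $2^{2\gamma m}$ cores. Summing over $c$ and applying F2 completes the proof. □

### S5

In this section we prove Lemma 4. We use the standard random construction of a dominating set [17]. We also use the fact that a dominating set $D$ of a connected graph extends to a connected dominating set of size at most $3|D|$ [18]. Indeed, while the set is disconnected, two of its components can be joined by adding at most two vertices.

*Proof* Suppose that $M$ is narrow. Let $D$ consist of $R\cap N[M]$, the vertices of $M$ with no neighbor in $R$, and the first vertex of $M$ in a fixed order. Then

$$\mathbb E[\,|D|\mid M]\le(K+1)\gamma^2m+\eta m+1=o(\gamma m).$$

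The set $D$ dominates the connected graph induced by $M\cup(R\cap N[M])$. Extend it, by a fixed rule, to a connected dominating set $C$ of this graph with $|C|\le3|D|$. Then $M\subseteq N[C]$, $C\setminus M\subseteq R$ and $C\cap M\ne\emptyset$. By Markov's inequality, $C$ is a core with probability $1-o(1)$.

Put $Y=(C,C\cap M)$ if $M$ is narrow and $C$ is a core. Otherwise give $Y$ a dummy value. Let $\mathcal Y$ consist of the possible pairs $(c,J)$ with $(1-\theta)s\le|\partial c|\le6Ks$, and put $U=\partial c$. Property 2 is immediate.

For a possible pair $y=(c,J)$, write $b=|\partial c|$, $k=m-|c|$ and $i=|c\setminus J|$. The event $Y=y$ requires $c\setminus J\subseteq R$, so for every $S$,

$$P(M=S,\,Y=y)\le\rho^i/Z. \tag{6}$$

Also, F1 and $k\ge m/2$ show that for all integers $0\le b'\le6Ks$,

$$\rho^i\binom{b'}{k+i}\le(12K)^{\gamma m}\binom{b'}k. \tag{7}$$

At most $\binom b{k+i}$ sets $S$ are compatible with $y$. Put $\omega(y)=\rho^i\binom b{k+i}/Z$, so that $P(Y=y)\le\omega(y)$. For a core with $b\le6Ks$, inequality (7) gives

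$$\sum_{J\subseteq c}\omega(c,J)\le e^{o(m)}T(c)/Z. \tag{8}$$

By (8) and Lemma 3, the pairs with $b<(1-\theta)s$ have total probability $o(1)$.

Next let $b>6Ks$. The compatible sets are narrow and contain $J$. By F3, there are at most $\binom{b'}{k+i}$ of them, where $b'=\lfloor Ks\rfloor+m\le2Ks<b/3$. By (6), (7) and F1,

$$P(Y=y)\le e^{o(m)}3^{-m/2}T(c)/Z.$$

By F2, these pairs also have total probability $o(1)$. This proves property 1.

Finally, (6) implies $\Delta_y\le\ln(\omega(y)/P(Y=y))$. By (8) and F2, $\sum_{y\in\mathcal Y}\omega(y)\le e^{o(m)}$. Put $P_0=P(Y\in\mathcal Y)$, which we may assume to be positive. Jensen's inequality gives

$$\sum_{y\in\mathcal Y}P(Y=y)\Delta_y\le P_0\ln\frac{e^{o(m)}}{P_0}\le o(m)+\frac1e.$$

This proves property 3. □

### S6

In this section we prove Lemma 5.

*Proof* Here $s<n$, so $\rho=2L/\delta$, $\delta=o(s)$ and $h=(1+\theta+o(1))s$. In particular, all degrees are at least $\delta$. Put $x=m/(h-m)$. Eventually $x\le(1-\theta/2)\rho$, and hence

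$$(1+x)^{\delta+1}\le2\delta^{2-\theta},\qquad \tau:=x^2(1+x)^{\delta+1}\le8L^2\delta^{-\theta}\to0.$$

The subsets of the head show that $Z\ge\binom hm$.

Consider the modules that meet the head and whose last block is the $t$-th, where $t\ge1$. They contain $v_0$ and the $2t-1$ vertices $u_1,v_1,\dots,v_{t-1},u_t$. If the part outside the head has $j$ vertices, then the part in the head has at most $\binom h{m-j-1}\le x^{j+1}Z$ choices. The total probability of these modules is therefore at most

$$x\cdot x^{2t-1}(1+x)^{t(\delta+1)}=\tau^t.$$

Each of them has at most $m(h+t(\delta+1))$ inversions. Summed over $t$, they contribute $o(mh)$ to $\mathbb EI$.

A module that misses the head and meets $t+1$ consecutive blocks contains $2t$ prescribed vertices. So the sum of $x^{|S|}$ over all modules $S$ that miss the head is at most $n(1+x)^{\delta+1}\sum_{t\ge0}\tau^t\le4n^3$. There are thus at most $4n^3x^{-m}$ such modules, whereas

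$$Z\ge\frac{(h-m)^m}{m!}=x^{-m}\frac{m^m}{m!}\ge2^{m-1}x^{-m}.$$

They contribute at most $8n^52^{-m}=o(1)$ to $\mathbb EI$, by (1).

The remaining modules lie in the head, which is sorted by weight. They contribute at most $\alpha mh$. □

### S7

In this section we prove Theorem 3.

*Proof* (a) Every superset of a connected dominating set is connected. Thus

$$Z\ge\binom{n-g}{m-g}\ge\binom nm\left(\frac m{2n}\right)^g.$$

Apply Lemma 1 with $U=V$ and $\Delta=\ln(\binom nm/Z)\le g\ln(2n/m)$, and divide by $m(n-m)\ge mn/2$.

(b) If a connected set is not dominating, then some vertex of its boundary has a neighbor at distance 2 from the set. Adding that boundary vertex does not reduce the size of the boundary. It follows that $\ell=n-g$ is the largest boundary size of a connected set.

*Suppose that $\ell=o(n)$.* By F3, $Z\le n\binom{\ell+m-1}{m-1}=e^{o(n)}$. Put $\kappa=\int_0^1\sqrt\varphi\,dw=2\sqrt a/(1+a)<1$. For every set $S$,

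$$P(\Lambda(S)\ge\Lambda(M)\mid M)\le\mathbb E\left[\sqrt{\Lambda(S)/\Lambda(M)}\;\middle|\;M\right]=\kappa^{|S\triangle M|}.$$

By a union bound, a connected $m$-set $\hat S$ that maximizes $\Lambda$ satisfies $\mathbb E|\hat S\triangle M|=o(n)$. Ranking $\hat S$ first gives $I\le n|\hat S\triangle M|$. Hence $\mathrm{Err}(G,m)\to0$.

*Suppose that $\ell\ge\lambda n$ along a subsequence, for a fixed $\lambda>0$.* Apply F4 to a smallest connected dominating set. For large $n$ this gives a connected set with at most $m/2$ vertices and at least $2d$ boundary vertices, where $d=\lfloor\lambda\mu n/10\rfloor$. Enlarge it to size $m-d$, using the step above whenever possible. Its boundary does not shrink until the set is dominating, and after that it has at least $n/2$ vertices. Therefore $Z\ge\binom{2d}d\ge2^d$.

For $0<\nu\le\mu$, F3 shows that at most $n\binom n{\lfloor\nu n\rfloor}$ connected $m$-sets have at most $\nu n$ boundary vertices. Fix $\nu$ small enough that this is $o(2^d)$. Then $|\partial M|>\nu n$ with probability $1-o(1)$.

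Put $k=\lfloor\nu ne^{-1-1/a}/5\rfloor$. When $|\partial M|>\nu n$, take the subset of $M$ provided by F4 and enlarge it inside $M$, by a fixed rule, to a connected set $c$ of size $m-k$. Then $|\partial c|\ge\nu n/5$, so $T(c)\ge e^{k+k/a}$. Each set counted by $T(c)$ has likelihood at least $a^k\Lambda(c)$. By F5, $\Lambda(M)\le a^ke^{k/a}\Lambda(c)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, the true module has posterior probability at most $e^{-k}$.

Let $A$ consist of the first $m$ vertices returned by an arbitrary method. For a small fixed $\varepsilon>0$, at most $e^{k/2}$ sets differ from $A$ in at most $\varepsilon n$ vertices. Therefore

$$P(|M\triangle A|\le\varepsilon n)\le e^{-k/2}+o(1).$$

Outside this event, $I\ge|M\setminus A|\cdot|A\setminus M|\ge\varepsilon^2n^2/4$. Thus $\mathrm{Err}(G,m)\ge\varepsilon^2-o(1)$ along the subsequence. □

#### Abbreviations

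AUC: area under the ROC curve; MCMC: Markov chain Monte Carlo; ROC: receiver operating characteristic
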